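\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\Top}{\operatorname{top}}
\newcommand{\Build}{\textnormal{\textsc{Build}}}

\title{A Simpler Parallel Priority Queue with Fast Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parallel versions of Dijkstra's algorithm need a priority queue that can change many priorities at once.
Berney, Iacono, Karsin and Sitchinava designed such a queue for GPUs.
With at most $n$ elements stored, it performs an extraction, a deletion, or a bulk update of up to $d$ elements (sorted by value) in amortized $O(1+\log d)$ depth and $O(d\log\frac nd)$ work on a CREW PRAM.
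In the parallel external memory model with $p$ processors, block size $B$ and internal memories of size $M=\Omega(d)$, it uses amortized $O(\frac{\log(n/d)}{pB}+\frac1B)$ parallel I/Os per element.

We give a short proof that these bounds are achievable, using a simpler data structure and the same merging and selection primitives.
As usual, an internal memory is assumed to hold a sufficiently large constant number of blocks.
Each level of our structure stores logs of recent changes and out-of-date copies of the smallest elements, and no list is modified once it is complete.
Correctness follows from one counting lemma, and the parallel schedule from one inequality.
When $n$ is given in advance, the PRAM bounds hold in the worst case.
\end{abstract}

\section{Introduction}
A data structure for a graphics processing unit (GPU) has to keep many threads busy, and it has to access memory in contiguous blocks.
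Classical heaps do neither.
Berney, Iacono, Karsin and Sitchinava~\cite{biks} showed that a priority queue can do both, even when priorities are changed in bulk.
This paper gives a simpler proof of their result.

\subsection{SSSP}
The motivating application in~\cite{biks} is the single-source shortest path (SSSP) problem.
Dijkstra's algorithm repeatedly extracts the closest unvisited vertex and lowers the tentative distances of its neighbors.
If out-degrees are at most $d$, an iteration makes one extraction and one bulk update of at most $d$ elements.
A queue with fast bulk updates therefore exposes parallelism in dense graphs, however large their diameter.
We refer to~\cite{biks} for the resulting algorithm and its experimental evaluation, and consider only the queue.

\subsection{Priority Queues}
A priority queue stores pairs $(v,x)$ of a \emph{value} $v$ and a \emph{priority} $x$, with at most one pair per value.
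Values and priorities come from totally ordered sets.
We compare pairs by priority and break ties by value.
The queue is initially empty and supports the following operations.
\begin{itemize}
\item \textsc{ExtractMin} deletes and reports the smallest pair, if there is one.
\item $\textsc{Update}(v,x)$ stores $(v,x)$ in place of any pair with value $v$.
\item $\textsc{Delete}(v)$ deletes the pair with value $v$, if there is one.
\item $\textsc{BulkUpdate}(U)$ applies \textsc{Update} to a set $U$ of at most $d$ pairs with distinct values. As in~\cite{biks}, $U$ is given sorted by value.
\end{itemize}
Throughout, $n\ge d$ bounds the number of pairs in the queue at any one time, and the number of operations is unrestricted.
In asymptotic bounds, $\log z$ stands for $\max\{1,\log_2 z\}$.

Brodal, Tr\"aff and Zaroliagis~\cite{btz} gave a PRAM queue that supports an iteration of Dijkstra's algorithm in constant time, without considering I/Os.
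Sequential I/O-efficient queues with priority updates include the bucket heap~\cite{bfmz}, the buffer heap~\cite{cr}, and the later structures of~\cite{ijt,jl}.
Chen~\cite{chen} proposed a parallel version of the buffer heap.

The closest work to ours is the parallel bucket heap of~\cite{biks}.
It divides the elements among levels of geometrically growing size, each with a bucket, a signal buffer and a priority threshold.
Neighboring levels exchange elements in both directions, so that buckets stay in heap order, no bucket runs empty and no buffer overflows.
An exchange modifies two levels, so neighbors must take turns.
The running time is then obtained by solving a recurrence for the finishing times of the exchanges.

\subsection{Models of Computation}
\label{sec:models}
We use the two synchronous models of~\cite{biks}.
In the CREW PRAM~\cite{jaja}, processors may read a cell concurrently but must write exclusively.
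The \emph{depth} is the number of parallel steps, and the \emph{work} is the total number of operations.
In the parallel external memory (PEM) model~\cite{pem}, each of $p$ processors has an internal memory of size $M$.
In one \emph{parallel I/O}, every processor may transfer a block of $B$ items to or from a shared external memory.
Queue operations and their arguments are handed to processor~$0$.
We make the usual assumption that $M\ge cB$ for a sufficiently large constant $c$.

We need three primitives on arrays of length $m$: merging, prefix sums, and selecting the item of a given rank.
Each can be done deterministically within the following bounds.
\begin{itemize}
\item On a CREW PRAM, $O(\log m)$ steps with $O(m/\log m)$ processors, and hence $O(m/P+\log m)$ steps with $P$ processors. See~\cite{jaja} for merging and prefix sums, and~\cite{han} for selection.
\item On a single PEM processor, $O(1+m/B)$ I/Os. Merging and prefix sums are scans, and selection is the median-of-medians algorithm~\cite{bfprt,demaine}.
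\end{itemize}
These are the primitives and bounds used in~\cite[Lemma~2 and Section~3.2]{biks}.
We use no other outside result.

\subsection{Our Contributions}
We present the \emph{snapshot heap} and prove that it attains the bounds of~\cite[Theorems 4--6]{biks}; see Theorems~\ref{thm:pram} and~\ref{thm:pem}.
The simplification comes from changing the data structure, so we make no claim about the parallel bucket heap itself or about speed on actual GPUs.

The idea is to copy elements between levels instead of moving them.
Every change to the queue is logged at every level, whatever its priority.
A level finds the smallest elements of the queue by taking a larger, older snapshot from the next level and replaying its own logs on it.
Each list is thus an explicit function of the sequence of operations, and a level only reads lists that its neighbors have finished.
Table~\ref{tab:compare} shows what this removes from the proof.
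Our argument includes a full proof of correctness and does not rely on any sequential heap.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|p{5.9cm}|p{5.9cm}|}
\hline
 & Parallel bucket heap~\cite{biks} & Snapshot heap\\
\hline
Correct answers & thresholds, heap order and delete signals, inherited from~\cite{bfmz} & Lemma~\ref{lem:replay}\\
\hline
Sizes of lists & four preconditions to maintain & immediate from definition~\eqref{eq:spec}\\
\hline
Adjacent levels & must take turns & run simultaneously\\
\hline
Schedule & recurrence for finishing times & the inequality $2\lfloor\frac{k-3}{2}\rfloor+4\le k+1$\\
\hline
Priority increases & need timestamps & need no extra step\\
\hline
\end{tabular}
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\end{table}

Several ideas are borrowed.
Geometric levels of lists sorted by value, maintained by merging and selection, come from~\cite{bfmz,cr}.
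Running the levels concurrently, with time proportional to their size, and keeping the first level in internal memory come from~\cite{biks}.
Our logs follow the logarithmic method~\cite{bs} and log-structured merging~\cite{lsm}, and they are built in the background as in~\cite{ovl}.
Storing more top elements than are needed, so as to absorb later changes, is used for database views by Yi et al.~\cite{yi}.
Shrinking an instance to the number of updates that it must absorb appears in Eppstein's offline spanning tree algorithm~\cite{eppstein}.
Thie\ss en and Vahrenhold~\cite{tv} combine a fixed rebuilding schedule with a rank argument related to Lemma~\ref{lem:replay}, in a sequential queue without \textsc{Delete} or priority changes.

Section~\ref{sec:heap} defines the structure and proves it correct.
Section~\ref{sec:analysis} bounds its cost in the two models, and Section~\ref{sec:conclusion} concludes.

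\section{Snapshot Heap}
\label{sec:heap}

\subsection{Logs and Snapshots}
A \emph{list} is a set of pairs with distinct values, stored in an array sorted by value.
We allow pairs $(v,\infty)$, which record that $v$ was deleted, and call all other pairs \emph{finite}.
We use two operations on lists.
\begin{itemize}
\item $X\oplus Y$ consists of $Y$ and those pairs of $X$ whose values do not occur in $Y$.
A product of several lists keeps the rightmost pair for each value, so $\oplus$ is associative.
\item $\Top_r(X)$ consists of the $r$ smallest finite pairs of $X$, or all finite pairs if there are fewer.
\end{itemize}
To compute $X\oplus Y$, merge by value and discard the pair from $X$ wherever two values coincide.
To compute $\Top_r(X)$, discard the infinite pairs; if more than $r$ pairs remain, select the $r$-th smallest and discard the larger ones.
Discarding is done by prefix sums and preserves the order by value.
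Both operations therefore obey the bounds of Section~\ref{sec:models}.

\begin{lemma}
\label{lem:replay}
If $s\ge r+|Y|$, or if $X$ has at most $s$ finite pairs, then
\[
\Top_r\bigl(\Top_s(X)\oplus Y\bigr)=\Top_r(X\oplus Y).
\]
\end{lemma}
\begin{proof}
Since $\Top_s(X)\oplus Y$ is a subset of $X\oplus Y$, it suffices to show that it omits no pair of $\Top_r(X\oplus Y)$.
An omitted finite pair $e$ lies in $X\setminus\Top_s(X)$, which is impossible under the second hypothesis.
Under the first, $\Top_s(X)$ consists of $s$ pairs smaller than $e$, and at least $s-|Y|\ge r$ of them remain in $X\oplus Y$.
Hence $e\notin\Top_r(X\oplus Y)$.
\end{proof}

We regard each queue operation as writing a list.
$\textsc{Update}(v,x)$ writes $\{(v,x)\}$, and $\textsc{BulkUpdate}(U)$ writes $U$.
Both $\textsc{Delete}(v)$ and an \textsc{ExtractMin} that reports value $v$ write $\{(v,\infty)\}$.
Divide the operations into consecutive \emph{batches}, each writing at most $b$ pairs; the parameter $b$ is chosen in Section~\ref{sec:analysis}.
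Let $U_t$ be the $\oplus$-product, in order, of the lists written by batch $t$, and let
\[
H_t=U_1\oplus\dots\oplus U_t ,
\]
with $U_t=H_t=\emptyset$ for $t\le0$.
The finite pairs of $H_t$ are exactly the contents of the queue after batch~$t$.

The structure has levels $0,\dots,q$, where $q\ge0$ is the least integer with $4b2^q\ge n$.
Thus $q+1=O(\log\frac nb)$.
For $k=1,2,\dots$, level $i$ computes the \emph{log} $L_{i,k}$ and the \emph{snapshot} $T_{i,k}$ defined by
\begin{equation}
\label{eq:spec}
L_{i,k}=U_{(k-1)2^i+1}\oplus\dots\oplus U_{k2^i},
\qquad
T_{i,k}=\Top_{4b2^i}\bigl(H_{k2^i}\bigr).
\end{equation}
In particular, $|L_{i,k}|\le b2^i$ and $|T_{i,k}|\le4b2^i$.
For $k\le0$ both lists are empty and need not be computed.
Algorithm~\ref{alg:build} is the entire data structure.

\begin{algorithm}[ht]
\caption{$\Build(i,k)$, for $0\le i\le q$ and $k\ge1$}
\label{alg:build}
\begin{algorithmic}[1]
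\If{$i=0$} \Comment{Serve batch $k$ online}
  \State $L_{0,k}\gets\emptyset$
  \For{each operation of batch $k$}
    \State if it is \textsc{ExtractMin}, report $\Top_1(T_{0,k-1}\oplus L_{0,k})$ \label{ln:extract}
    \State $L_{0,k}\gets L_{0,k}\oplus(\text{the list written by the operation})$ \label{ln:write}
  \EndFor
\Else
  \State $L_{i,k}\gets L_{i-1,2k-1}\oplus L_{i-1,2k}$ \label{ln:log}
\EndIf
\If{$i<q$} \Comment{Replay three or four logs}
  \State $j\gets\lfloor(k-3)/2\rfloor$
  \State $T_{i,k}\gets\Top_{4b2^i}(T_{i+1,j}\oplus L_{i,2j+1}\oplus\dots\oplus L_{i,k})$ \label{ln:snap}
\Else
  \State $T_{q,k}\gets\Top_{4b2^q}(T_{q,k-1}\oplus L_{q,k})$ \label{ln:last}
\EndIf
\end{algorithmic}
\end{algorithm}

\subsection{Parallel Execution Sequence}
We measure time in \emph{rounds}, starting the clock at time $2$, and
\begin{equation}
\label{eq:schedule}
\text{run $\Build(i,k)$ during the interval }\bigl[(k+1)2^i,\ (k+2)2^i\bigr).
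\end{equation}
Level $i$ thus makes its calls one after another and has $2^i$ rounds for each.
In particular, level $0$ serves one batch in every round.
Section~\ref{sec:analysis} determines how long a round has to be.

\begin{theorem}
\label{thm:correct}
Under schedule~\eqref{eq:schedule}, every list that a call reads from another call is complete when the reader starts.
The calls compute the lists in~\eqref{eq:spec}, and every \textsc{ExtractMin} is answered correctly.
\end{theorem}
\begin{proof}
$\Build(i,k)$ starts at time $(k+1)2^i$, when all earlier calls of level $i$ have ended.
The last call that it needs from level $i-1$ is $\Build(i-1,2k)$, which ends at time $(2k+2)2^{i-1}=(k+1)2^i$.
From level $i+1$ it needs only $\Build(i+1,j)$, which ends at time $(2j+4)2^i\le(k+1)2^i$.
This proves the first claim.

By induction on starting times, we may therefore assume that these input lists satisfy~\eqref{eq:spec}.
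Line~\ref{ln:extract} reports the current minimum by Lemma~\ref{lem:replay}, with $X=H_{k-1}$, $r=1$, $s=4b$, and $Y$ the log of the batch so far, which has at most $b$ pairs.
So the loop ends with $L_{0,k}=U_k$.
Line~\ref{ln:log} is correct by associativity.

For line~\ref{ln:snap}, let $X=H_{j2^{i+1}}$ and $Y=L_{i,2j+1}\oplus\dots\oplus L_{i,k}$, so that $X\oplus Y=H_{k2^i}$.
Since $k-2j\le4$, we have $|Y|\le4b2^i$.
Since $T_{i+1,j}=\Top_{8b2^i}(X)$, Lemma~\ref{lem:replay} applies with $r=4b2^i$ and $s=8b2^i$.
For line~\ref{ln:last}, the lemma applies because $X=H_{(k-1)2^q}$ has at most $n\le4b2^q$ finite pairs.
\end{proof}

Each list has a single writer, so there are no write conflicts.
The outputs of $\Build(i,k)$ are not read after $\Build(i-1,2k+4)$, $\Build(i,k+3)$ and $\Build(i+1,\lceil k/2\rceil)$ have ended, which is by time $(k+5)2^i$.
Hence $\Build(i,k+4)$ can reuse their arrays, and the lists occupy $O(n+b)$ space in total.

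\section{Analysis}
\label{sec:analysis}
Apart from serving a batch, $\Build(i,k)$ performs $O(1)$ list operations on $O(b2^i)$ pairs, and it has $2^i$ rounds in which to do so.
Every level therefore has the same load per round, up to a constant factor.
Both theorems below follow from this.

\subsection{PRAM Analysis}
\begin{theorem}
\label{thm:pram}
Given $1\le d\le n$, a snapshot heap holding at most $n$ pairs performs each \textsc{ExtractMin}, \textsc{Update}, \textsc{Delete}, and \textsc{BulkUpdate} of up to $d$ pairs sorted by value in worst-case $O(1+\log d)$ depth and $O(d\log\frac nd)$ work on a CREW PRAM.
\end{theorem}
\begin{proof}
Let $b=d$, and let each operation be a batch of its own.
Put $\lambda=1+\log_2d$ and give each level $P=\lceil d/\lambda\rceil$ processors.
A call at level $i\ge0$ consists of $O(1)$ list operations and takes
\[
O\bigl(d2^i/P+\log(d2^i)\bigr)=O(2^i\lambda)
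\]
steps.
So rounds of $O(\lambda)$ steps suffice for schedule~\eqref{eq:schedule}.
Each operation takes one round, and the work of a round, over all levels, is $O((q+1)P\lambda)=O(d\log\frac nd)$.
\end{proof}

\subsection{I/O Analysis}
\begin{theorem}
\label{thm:pem}
Let $p\ge1$, $M\ge cB$ and $d=O(M)$.
Given $n$, a snapshot heap holding at most $n$ pairs performs \textsc{ExtractMin}, \textsc{Update} and \textsc{Delete} in
\[
O\left(\frac{\log(n/d)}{pB}+\frac1B\right)
\]
amortized parallel I/Os, and \textsc{BulkUpdate} of up to $d$ pairs in $d$ times this bound.
\end{theorem}
\begin{proof}
Treat a \textsc{BulkUpdate} as at most $d$ single updates, and form batches of $b=\lfloor M/c\rfloor\ge B$ single operations.
On one processor, a call at level $i$ takes $O(2^iM/B)$ I/Os.
Cut it into $2^i$ slices of $O(M/B)$ I/Os, one for each of its rounds.
Restoring the processor's entire internal memory before a slice and saving it afterwards adds only $O(M/B)$ I/Os.
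Assign level $i$ to processor $i\bmod p$.
Each processor then runs at most $\lceil(q+1)/p\rceil$ slices per round, so a round costs $O\bigl(\frac MB(1+\frac qp)\bigr)$ parallel I/Os.

Processor $0$ begins each round with $T_{0,k-1}$ in internal memory and serves batch $k$ there, without I/Os.
We run the rest of the round only when the batch is full, and finish by loading $T_{0,k}$.
Thus $N$ single operations incur the cost of $\lfloor N/b\rfloor$ rounds, which is $O\bigl(\frac NB(1+\frac qp)\bigr)$.
Finally, $q=O(\log\frac nM)=O(\log\frac nd)$ because $d=O(M)$.
\end{proof}

\begin{remark}[Unknown $n$]
If $n$ is not given, doubling preserves all the bounds in amortized form.
Start with $q=0$, and stop as soon as some $\Build(q,k)$ ends with $|T_{q,k}|>b2^q$.
Until then, the newest complete snapshot of level $q$ has at most $b2^q$ pairs and is at most $3\cdot2^q$ batches old, so the capacity $4b2^q$ is never exceeded.
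Now serve $2\cdot2^q$ empty batches, after which $T_{q,k+2}$ is the whole queue.
Feed it in $4\cdot2^q$ batches to a new structure with one more level, and continue there.
This rebuilding takes $6\cdot2^q$ rounds.
It happens only after the queue has held more than $b2^q$ pairs, so $2^q<n/b$ and more than $2^q$ batches of actual operations have been served.
Hence there are always $O(\log\frac nb)$ levels, and the extra rounds form a geometric sum that is linear in the number of actual batches.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}
The PRAM and PEM bounds of Berney, Iacono, Karsin and Sitchinava can be obtained without maintaining a heap order between levels.
A copy of the $s$ smallest elements, together with the next $m$ changes, still determines the $s-m$ smallest.
Each level can therefore work from an old snapshot of the next one, and the delay that this permits is enough for all levels to run at once on a fixed schedule.

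\end{document}
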